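# Optimal Convex Policy Search in Continuous-Action MDPs via Random Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study policy search in episodic Markov decision processes (MDPs) with continuous actions. The expected loss is convex in the policy, and the agent sees only its trajectory and one loss value per episode. In ordinary bandit optimization, convexity gives average regret $T^{-1/2}$. We show that this fails for sequential decisions, and we determine the correct rates. Against an arbitrary class of $N$ policies, the best rate with polynomial dependence on the horizon and action dimension is $(\log N/T)^{1/3}$, or $(\log N/T)^{2/5}$ for smooth losses, up to logarithms. The lower bounds hold in a fixed MDP with resets and an optimal policy in the class, even if exploration is free. The upper bounds are model-free and allow closed-loop policies and unknown dynamics. When the states are exogenous, we recover the rate $T^{-1/2}$ at a cost exponential in the horizon, and show that such a cost is necessary. The cost becomes polynomial if the loss is both smooth and strongly convex, but neither property suffices alone.

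## 1 Introduction

Problems with evaluative feedback range from bandits, which have no state, through contextual bandits, which have one state per decision, to MDPs. Policy search treats them all in the same way. It regards the expected loss as a function of the policy, and each episode as one noisy evaluation of that function.

Corcoran, Pareek, Yang and Ravikumar developed this view for contextual bandits with continuous actions. They assumed a smooth, strongly convex loss and a policy in a reproducing kernel Hilbert space (RKHS). Their goal was an average regret near $T^{-1/2}$ that does not pay for the dimension of the policy space. They named policy search in continuous-action MDPs as a motivation and left it for future work.

We take up that problem. Some structure is needed, since competing with a policy class in a general MDP can take a number of episodes exponential in the horizon (Jia et al., 2023). The optimization view suggests convexity. Suppose the objective is convex in the policy, as it is in multistage convex programs and, after a change of variables, in linear systems with convex costs. How many episodes are needed to come within $\epsilon$ of the best of $N$ arbitrary policies?

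One would expect about $\log N/\epsilon^2$. In bandit convex optimization, smoothness and strong convexity simplify the algorithms but do not change the exponent. We show that they do change it when states arrive one at a time, because the agent must begin exploring before it knows which directions will matter.

This paper makes three contributions.

1. We prove that order $\log N/\epsilon^3$ episodes are necessary, or $\log N/\epsilon^{5/2}$ for smooth losses, up to logarithms. The horizon and action dimension in the hard instances are only polylogarithmic.
2. We match both bounds with an algorithm that runs random averages of policies and needs no knowledge of the dynamics. As an application, it learns arbitrary nonlinear feedback controllers for unknown linear systems with unknown convex costs.
3. For exogenous states, we identify the roles of the horizon and of curvature in recovering the rate $T^{-1/2}$.

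The results concern statistical efficiency. Like EXP4, the algorithms keep a weight for every policy.

## 2 Related Work

The analysis draws on zeroth order optimization and on the theory of Dirichlet averages. We review both after placing the problem among its neighbors.

**Notation** There are $T\ge3$ episodes of $H$ steps, with actions in $\mathbb R^k$. We write $n=Hk$ and $L=8\log(nT)$. The policy class $\Pi$ has $N\ge2$ members, and $e_\pi$ is the point mass at $\pi$. The vector $G$ is standard Gaussian in $\mathbb R^n$. For a matrix $A$, $\|v\|_A^2=v^\top Av$. For a random variable, $\|y\|_j=(\mathbb E|y|^j)^{1/j}$. The letter $c$ denotes universal constants.

| Problem | Loss | Average regret |
|---|---|---|
| Bandit | Convex | $T^{-1/2}$ |
| Contextual, $K$ actions | Bounded | $(K\log N/T)^{1/2}$ |
| MDP | Convex | $(\log N/T)^{1/3}$ |
| MDP | Smooth, convex | $(\log N/T)^{2/5}$ |
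| Exogenous MDP | Strongly convex | $(\log N/T)^{1/3}$ |
| Exogenous MDP | Smooth, strongly convex | $(\log N/T)^{1/2}$ |

Table 1: Rates up to factors polynomial in $n$, $\log T$ and the condition number. Every exponent of $T$ is optimal. The last four rows are proved here, except that optimality in the last row follows from Shamir (2013).

### 2.1 From Bandits to Policy Search

EXP4 (Auer et al., 2002) gives the finite-action row of Table 1. For one continuous decision per round, Saha et al. (2021) obtain $\tilde O(\sqrt{d/T})$ with scalar actions and $d$-parameter policies. Akhavan et al. (2024) treat losses that are Hölder in the context.

Work on control with bandit feedback competes with linearly parametrized controllers (Gradu et al., 2020; Cassel and Koren, 2020; Ghai et al., 2023; Sun and Lu, 2024). With stochastic disturbances, the rate $T^{-1/2}$ is attainable there for general convex costs (Plevrakis and Hazan, 2020). Chen et al. (2021) consider episodic control with wide neural policies and full information. Vemula et al. (2019) compare exploration in action space and in parameter space.

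Average regret $T^{-1/3}$ also occurs in adversarial bandits with switching costs (Dekel et al., 2014). Our lower bound has a different cause: episodes are independent and identically distributed, and switching is free.

### 2.2 Zeroth Order Optimization

The one-point gradient estimator of Flaxman et al. (2005) has variance of order $\delta^{-2}$ at smoothing radius $\delta$. This leads to the rates $T^{-1/4}$ and, for smooth losses, $T^{-1/3}$. Our estimator has variance of order $\delta^{-1}$ on average over policies.

Bubeck et al. (2017) obtain $T^{-1/2}$ in finite dimension by exploring from a distribution that is invariant under a small step toward a random candidate. We borrow that idea. Another approach estimates the curvature of a Gaussian smoothing (Lattimore and György, 2023), and gives $\tilde O(d^{3/2}/\sqrt T)$ in dimension $d$ (Bakhtiari et al., 2026). Applied to the convex hull of $\Pi$, these bounds are polynomial in $N$.

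### 2.3 Dirichlet Averages

We use two classical identities.

**Theorem 1.** *From Sethuraman (1994) and Cifarelli and Regazzini (1990): Let $p$ be a positive probability vector on $\Pi$ and let $\alpha>0$. Let $P\sim\mathrm{Dirichlet}(\alpha p)$ and $\beta\sim\mathrm{Beta}(1,\alpha)$ be independent. For every bounded measurable $g$ and every positive vector $w$,*

$$\mathbb E[P(\pi)g(P)]=p(\pi)\,\mathbb E\,g\big((1-\beta)P+\beta e_\pi\big),\tag{1}$$

$$\mathbb E\,\langle P,w\rangle^{-\alpha}=\prod_\pi w(\pi)^{-\alpha p(\pi)}.\tag{2}$$

## 3 Convex Policy Search

In each episode the agent sees a state $s_1$, chooses $a_1\in\mathbb R^k$, sees $s_2$, and so on. Each state is drawn from an unknown kernel that may depend on the whole history of the episode. After the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, the environment draws a loss $y$ from an unknown law given $\tau$. An oblivious adversary may choose a different environment for each episode.

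A policy maps histories to actions. We write $a\in\mathbb R^n$ for the actions taken, and $\pi(\tau)\in\mathbb R^n$ for the actions that $\pi$ recommends along $\tau$. We assume $\|\pi(\tau)\|\le1$ for all $\pi\in\Pi$ and all $\tau$. Policies need not be continuous. If $J_t(\pi)$ is the expected loss of $\pi$ in episode $t$, the average regret is

$$R(T)=\max_{\pi\in\Pi}\frac1T\sum_{t=1}^T\big(\mathbb E y_t-J_t(\pi)\big).$$

For a distribution $P$ on $\Pi$, let $\pi_P=\sum_\pi P(\pi)\pi$ be the policy that averages the recommended actions. For $b\in\mathbb R^n$, the policy $\pi_P+b$ adds the offset $b_h$ at step $h$.

Algorithm 1 runs a random average of policies with a little action noise. It then credits each policy with its posterior mean weight given the trajectory. The dynamics cancel from this posterior. The actual weights would give an estimator whose variance grows with $N$, but a trajectory reveals only $n$ noisy numbers about them.

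---

**Algorithm 1** Random Average Policy Search

**Given:** concentration $\alpha$, radius $\delta$, clipping level $Y$, learning rate $\eta$.

Let $p_1$ be uniform on $\Pi$. For $t=1,\dots,T$:

1. Draw $P_t\sim\mathrm{Dirichlet}(\alpha p_t)$ and $G$. Run $\pi_{P_t}+\delta G$, and observe $\tau$ and $y$.
2. With expectations over $P\sim\mathrm{Dirichlet}(\alpha p_t)$, compute
$$\bar P=\frac{\mathbb E\big[P\,e^{-\|a-\pi_P(\tau)\|^2/2\delta^2}\big]}{\mathbb E\big[e^{-\|a-\pi_P(\tau)\|^2/2\delta^2}\big]},\qquad r(\pi)=\frac{\bar P(\pi)}{p_t(\pi)}.$$
3. Let $\tilde y$ be $y$ clipped to $[-Y,Y]$, and set $\hat q_t(\pi)=(\alpha+1)\,\tilde y\,(\min\{r(\pi),4\}-1)$.
4. Set $p_{t+1}(\pi)\propto p_t(\pi)/(1+\eta\hat q_t(\pi))$.

---

### 3.1 Convergence Results

Each assumption below is imposed for all $t$, all $P$, all $b\in\mathbb R^n$ and all $\pi\in\Pi$. The numerical constants only fix the scale.

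**Assumption 1** (Light tails). *Under the policy $\pi_P+b$, we have $\mathbb E\exp\big(|y_t|/(10+10\|b\|^2)\big)\le2$.*

**Assumption 2** (Convexity). *The function $P\mapsto J_t(\pi_P+b)$ is convex, and $J_t(\pi+b)\le J_t(\pi)+2\|b\|+\|b\|^2$.*

**Assumption 3** (Smoothness). *$J_t(\pi+b)+J_t(\pi-b)\le2J_t(\pi)+\|b\|^2$.*

The basic example is the multi-step version of the convex contextual bandit.

**Definition 1.** A problem is *exogenous convex* if:

- The law of the state sequence $s$ does not depend on the actions, and the policies in $\Pi$ read only the states.
- $y_t=\ell_t(s,a)+\varepsilon_t$, where $\varepsilon_t$ is centered and 1-sub-Gaussian given the trajectory.
- $\ell_t(s,\cdot)$ is convex on $\mathbb R^n$, $|\ell_t(s,0)|\le1$, and its subgradients at $a$ have norm at most $1+\|a\|$.

It is *smooth* if $\nabla_a\ell_t$ is 1-Lipschitz in $a$.

Such losses satisfy $|\ell_t(s,a)|\le3/2+\|a\|^2$. Assumptions 1 and 2 follow directly, and so does Assumption 3 in the smooth case.

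**Upper Bound** Let $g_t(P)=\mathbb E J_t(\pi_P+\delta G)$. Our first lemma needs no convexity. In any environment with light tails, one episode estimates the effect of a small step toward every policy at once.

**Lemma 1.** *Let $1/(nT)\le\delta\le n^{-1/2}$, $\alpha=4L^2/\delta$ and $Y=c_0L^2$, where $c_0$ is a large universal constant. Under Assumption 1, conditionally on earlier episodes,*

$$\Big|\mathbb E\hat q_t(\pi)-(\alpha+1)\,\mathbb E\big[g_t((1-\beta)P_t+\beta e_\pi)-g_t(P_t)\big]\Big|\le\frac cT,$$

$$|\mathbb E\langle p_t,\hat q_t\rangle|\le\frac cT,\qquad\mathbb E\langle p_t,\hat q_t^2\rangle\le32\,\alpha nLY^2.$$

The proof is in Appendix A.

**Theorem 2** (Convex Policy Search). *Under Assumptions 1 and 2, Algorithm 1 can be tuned so that*

$$R(T)\le c\left(\frac{n^{3/2}L^7\log N}{T}\right)^{\nu}$$

*with $\nu=1/3$. If Assumption 3 also holds, the same is true with $\nu=2/5$.*

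*Proof.* Let $\epsilon=(n^{3/2}L^7\log N/T)^\nu$. We may assume $\epsilon\le1$, since Assumption 1 bounds the regret by a constant whenever $\delta\le n^{-1/2}$. Take $\delta=\epsilon/\sqrt n$ in the first case and $\delta=\sqrt{\epsilon/n}$ in the second. In both cases $g_t(e_\pi)\le J_t(\pi)+3\epsilon$ and $\epsilon^2\delta=nL^7\log N/T$.

Take $\alpha$ and $Y$ from Lemma 1 and set $\eta=\epsilon/(12\alpha nLY^2)$, so that $|\eta\hat q_t|\le1/2$. Compare the unnormalized weight of $\pi$ with the total weight. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,

$$-\sum_t\log(1+\eta\hat q_t(\pi))\le\log N+\sum_t\langle p_t,-\eta\hat q_t+2\eta^2\hat q_t^2\rangle.\tag{3}$$

By Lemma 1, the right side has expectation at most $c\eta\epsilon T$. Because $\mathbb E\beta=1/(\alpha+1)$, convexity and Lemma 1 also give

$$\mathbb E\log(1+\eta\hat q_t(\pi))\le\eta\,\mathbb E\hat q_t(\pi)\le\eta\big(g_t(e_\pi)-\mathbb Eg_t(P_t)+c/T\big).\tag{4}$$

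Combine (3) and (4), and use $\mathbb Ey_t=\mathbb Eg_t(P_t)$. □

**Lower Bound** Both exponents are optimal, already for exogenous states and with no adversary.

**Theorem 3** (Cost of Sequential Decisions). *Let $T$ exceed a universal constant. Let $H\ge11$, $k\ge c\log^6T$, $c\log^3T\le\log N\le T$ and $\nu\in\{1/3,2/5\}$. There are a class of at most $N$ policies and a finite family of exogenous convex MDPs with the following property. If one MDP is drawn uniformly and used in all episodes, then every agent has, in every episode $t\le T$, expected excess loss at least*

$$\frac1{c\log^{16}T}\min\left\{\Big(\frac54\Big)^H\sqrt{\frac{\log N}T},\ \Big(\frac{\log N}T\Big)^\nu\right\}$$

*over the best policy in the class.*

*The state distribution is known, the noise is standard Gaussian, and one policy in the class minimizes the loss for every state sequence. For $\nu=2/5$ the losses are smooth. For $\nu=1/3$ the bound also holds for a family of 1-strongly convex losses, without the pointwise optimal policy.*

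Since the bound applies to the last episode, it also limits agents that explore freely and are judged only on their final policy. For $H\ge\log T$ the minimum is its second term. Hence, for bounds polynomial in $n$, the sample complexities $\log N/\epsilon^3$ and $\log N/\epsilon^{5/2}$ are optimal up to logarithms.

The proof, in Appendix B, describes trading in a fair market with transaction fees. The agent starts with wealth $q$, and the fees almost surely cancel any gain. One unknown policy knows a nearly fee-free portfolio, which lets it turn $q$ into $1$ with probability about $q$. Only in those episodes does the loss reveal anything about this policy, and then it changes by only about $q$. Each episode therefore costs about $q$ and yields information $q^3$. An agent shown the states in advance could simply make a winning trade, so the difficulty comes from the order in which states are revealed.

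**Recovering the Square-Root Rate** Theorem 3 leaves two ways to reach $T^{-1/2}$, and both work.

**Theorem 4** (Fast Rates). *For exogenous convex problems:*

*(a) There is an algorithm with $R(T)\le(cnL)^{5H}\sqrt{\log N/T}$.*

*(b) If the losses are smooth and $m$-strongly convex in $a$, there is an algorithm with $R(T)\le c\sqrt{n\log N/(mT)}$.*

The proof is in Appendix C. Suppose $n$ and $\log N$ are polylogarithmic in $T$, with $k$ and $N$ as large as Theorem 3 requires. Then the minimax average regret for exogenous convex problems is $T^{-1/2+o(1)}$ when $H=o(\log T/\log\log T)$, and $T^{-1/3+o(1)}$ when $H\ge\log T$.

## 4 Applications

**Unknown Linear Systems** The loss of a linear system is generally not convex in a feedback policy. An estimated model makes it nearly convex, and Algorithm 1 tolerates the feedback that remains.

**Corollary 1.** *Let $x_1=0$ and $x_{h+1}=Ax_h+Ba_h+w_h$ in $\mathbb R^d$, with independent $w_h\sim\mathcal N(0,I)$, operator norms $\|A\|,\|B\|\le1$ and $H\ge3$. Let $y$ be a convex, 1-Lipschitz function of the trajectory that vanishes at zero. Neither this function nor $(A,B)$ is known. For any class of $N$ feedback policies, $\mathrm{poly}(d,n)\cdot\tilde O(\log N/\epsilon^3)$ episodes suffice to output a randomized policy with expected excess loss at most $\epsilon$.*

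*Proof.* For $T_0$ episodes, play $a_2\sim\mathcal N(0,I)$ and zero otherwise. Then $z=(x_2,a_2)$ is standard Gaussian and $\mathbb E[x_3z^\top]=[A\ B]$. Project the two blocks of the empirical mean onto the operator-norm unit ball. This gives a model $(\hat A,\hat B)$ with expected squared Frobenius error at most $\mathrm{poly}(d,n)/T_0$.

For any policy with $\mathbb E\|a\|^2\le2$, the KL divergence of a true episode from a model episode is

$$\tfrac12\mathbb E\sum_{h<H}\|(\hat A-A)x_h+(\hat B-B)a_h\|^2\le\xi,$$

where $\xi$ depends only on the model and $\mathbb E\xi\le\mathrm{poly}(d,n)/T_0$.

Replace each $\pi$ by a policy $\hat\pi$ that computes the residuals $x_{h+1}-\hat Ax_h-\hat Ba_h$, simulates $\pi$ in the model driven by these residuals, and recommends the simulated action. In the model, the residuals do not depend on the actions, the trajectory is affine in the actions, and $\hat\pi$ has the same loss as $\pi$. After dividing $y$ by a polynomial in $d$ and $n$, Assumption 1 holds in both systems and Assumption 2 holds in the model.

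Run Algorithm 1 with the policies $\hat\pi$ on the true system. The bound on (3) still holds. Let $\mathbb E'$ denote expectation in the model. Given earlier episodes, the Donsker–Varadhan inequality yields

$$\mathbb E\log(1+\eta\hat q_t(\hat\pi))\le\log\mathbb E'(1+\eta\hat q_t(\hat\pi))+\xi\le\eta\,\mathbb E'\hat q_t(\hat\pi)+\xi.$$

Apply (4) in the model. The policy run in a uniformly chosen episode then has excess model loss at most $c\epsilon+\xi/\eta$. True and model losses differ by at most $c\sqrt\xi$, since $y$ has bounded second moments and KL divergence dominates squared Hellinger distance. Finally, take $T_0=\mathrm{poly}(d,n)/(\eta\epsilon)$, where $1/(\eta\epsilon)=\tilde O(n^{3/2}/\epsilon^3)$, and undo the rescaling. □

**Kernel Policies** In an exogenous convex problem, an infinite class can be replaced by a uniform $\epsilon$-net at a cost of $2\epsilon$ in average regret. A ball in the Gaussian RKHS on a cube of fixed dimension has metric entropy polylogarithmic in $1/\epsilon$ (Zhou, 2002). With one such ball per step, Theorem 4(b) gives $\tilde O(T^{-1/2})$ with polynomial dependence on $H$. This carries the rate sought by Corcoran et al. to multi-step problems.

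## 5 Conclusion

Convexity makes policy search statistically tractable for every finite policy class, with sample complexity logarithmic in its size. It does not make sequential decisions as easy as single ones: the optimal exponents are $1/3$ and $2/5$ rather than $1/2$.

We have not matched the polynomial factors in $n$ or the base of the exponential in $H$. The lower bound concerns a worst-case policy class, so particular classes may be easier. Attaining these rates with an optimization oracle, without enumerating the policies, remains open.

## References

A. Akhavan, K. Lounici, M. Pontil and A. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

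A. Bakhtiari, T. Lattimore and C. Szepesvári. Thompson sampling for bandit convex optimisation. *COLT*, 2025.

S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

A. Cassel and T. Koren. Bandit linear control. *NeurIPS*, 2020.

X. Chen, E. Minasyan, J. Lee and E. Hazan. Provable regret bounds for deep online learning and control. arXiv:2110.07807, 2021.

D. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. *Ann. Statist.*, 1990.

C. Corcoran, H. Pareek, I. Yang and P. Ravikumar. Nonparametric contextual bandit optimization via random approximation. Manuscript.

O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.

A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.

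U. Ghai, A. Gupta, W. Xia, K. Singh and E. Hazan. Online nonstochastic model-free reinforcement learning. arXiv:2305.17552, 2023.

P. Gradu, J. Hallman and E. Hazan. Non-stochastic control with bandit feedback. *NeurIPS*, 2020.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

O. Plevrakis and E. Hazan. Geometric exploration for online control. *NeurIPS*, 2020.

N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

A. Saha, N. Natarajan, P. Netrapalli and P. Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. *ICML*, 2021.

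J. Sethuraman. A constructive definition of Dirichlet priors. *Statistica Sinica*, 1994.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

Y. J. Sun and Z. Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.

A. Vemula, W. Sun and J. A. Bagnell. Contrasting exploration in parameter and action space. *AISTATS*, 2019.

D.-X. Zhou. The covering number in learning theory. *J. Complexity*, 2002.

# Appendix

Symbols introduced in an appendix are local to it.

## A Proof of Lemma 1

Condition on earlier episodes and drop the index $t$. Let $\mathbb Q$ be the law of $(\tau,y)$. Let $\mathbb Q_\pi$ be its law when $P$ is replaced by $P'=(1-\beta)P+\beta e_\pi$.

Given $P$, the likelihood of $(\tau,y)$ is $e^{-\|a-\pi_P(\tau)\|^2/2\delta^2}$ times a factor that does not involve $P$. Hence $\bar P=\mathbb E[P\mid\tau,y]$, and (1) gives $r(\pi)=d\mathbb Q_\pi/d\mathbb Q$. The unclipped estimator $q^\circ(\pi)=(\alpha+1)y(r(\pi)-1)$ therefore satisfies

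$$\mathbb Eq^\circ(\pi)=(\alpha+1)\,\mathbb E[g(P')-g(P)],\qquad\langle p,q^\circ\rangle=0.$$

**Clipping** Assumption 1 gives $\|y\|_j\le cj(1+\|b\|^2)$ for a fixed offset $b$. Averaging over $b=\delta G$ gives $\|y\|_j\le cj^2$ under both $\mathbb Q$ and $\mathbb Q_\pi$. Choose $c_0$ so that $Y\ge\max\{1,e\|y\|_L\}$. Then $\mathbb E|y-\tilde y|\le Ye^{-L}$.

Next, $\Pr(\beta>\delta/4L)\le e^{-\alpha\delta/4L}=e^{-L}$. Fix $P$ and $\beta\le\delta/4L$, and run $\pi_{P'}+\delta G$. The log-likelihood ratio of $P'$ to $P$ is

$$\langle G,u\rangle+\tfrac12\|u\|^2,\qquad u=\frac{\pi_{P'}(\tau)-\pi_P(\tau)}\delta,\qquad\|u\|\le\frac1{2L}.$$

The block $u_h$ is determined before $G_h$ is used. The exponential martingale inequality thus gives $\Pr(\langle G,u\rangle>1/2)\le e^{-L^2/2}\le e^{-L}$. Outside this event the likelihood ratio is below 2.

Averaging over $P$ and $\beta$, every event $S$ satisfies $\mathbb Q_\pi(S)\le2\mathbb Q(S)+2e^{-L}$. For $S=\{r(\pi)>4\}$ we also have $\mathbb Q(S)\le\mathbb Q_\pi(S)/4$, so $\mathbb Q_\pi(S)\le4e^{-L}$. Cauchy–Schwarz under $\mathbb Q_\pi$ gives $\mathbb E[|y|r(\pi)\mathbf 1_S]\le ce^{-L/2}$. Therefore

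$$\mathbb E|\hat q(\pi)-q^\circ(\pi)|\le c\alpha e^{-L/2}\le c/T,$$

which proves the first two claims.

**Second Moment** Let $\mathcal K$ be the KL divergence of the posterior law of $P$ from its prior. For a positive vector $w$, apply the Donsker–Varadhan inequality to $-\alpha\log\langle P,w\rangle$. Together with (2) and Jensen's inequality, it gives

$$\mathcal K\ge-\alpha\log\langle\bar P,w\rangle+\alpha\langle p,\log w\rangle.$$

Take $w=1/r$. Since $\langle\bar P,1/r\rangle=\langle p,r\rangle=1$, we get $\mathcal K\ge\alpha\langle p,r-1-\log r\rangle$.

The mean of $\mathcal K$ is the mutual information $I(P;\tau)$. Given the preceding history, a state carries no information about $P$. Also $\mathbb E\|a\|^2\le1+n\delta^2$. Write $\mathrm h$ for differential entropy. The chain rule, the Gaussian maximum-entropy bound and concavity of the logarithm give

$$I(P;\tau)\le\sum_h\big(\mathrm h(a_h)-\mathrm h(\delta G_h)\big)\le\frac n2\log\Big(1+\frac1{n\delta^2}\Big)\le nL.$$

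Finally, $(\min\{r,4\}-1)^2\le8(r-1-\log r)$ for all $r>0$. Hence $\mathbb E\langle p,\hat q^2\rangle\le4\alpha^2Y^2\cdot8nL/\alpha$. □

## B Proof of Theorem 3

The construction hides a valley in a convex function. Related hidden structures appear in Bakhtiari et al. (2025) and Rajaraman and Han (2026). Here the advantage of knowing the valley compounds over the episode.

**Parameters** Set

$$p=\lceil3\log T\rceil,\quad J=\min\{H-1,p\},\quad r=30p^3,\quad k_0=\tbinom r2,\quad\kappa=\frac{ep}{\sqrt{k_0}},\quad\zeta=\frac1{2p}.$$

Then $J\kappa\le1$ and $\kappa^2(r-1)\le\zeta$. Only the first $J$ actions, and their first $k_0$ coordinates, will matter. Let $D=\lfloor(\log_2N)/r\rfloor\in[1,T]$, $T'=T/D$ and $K=64r^3J^2$. Define

$$q=\max\Big\{\tfrac15(T')^{2\nu-1},\ 16(0.64)^J\Big\}\le\frac15,\qquad\Delta=\frac1{60K\sqrt{T'q^3}}.$$

Then $\Delta\le1/K$ for $\nu=1/3$, and $\Delta\le q/K$ for $\nu=2/5$.

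For $u\in\{\pm1\}^r$, let $\phi(u)=(u_iu_j)_{i<j}/\sqrt{k_0}$. This is a unit vector, and

$$(r-1)\langle\phi(u),\phi(\theta)\rangle=\langle u,\theta\rangle^2/r-1.\tag{5}$$

A polynomial $X$ of degree two in independent uniform signs satisfies $\|X\|_p\le(p-1)\|X\|_2$ (O'Donnell, 2014, Theorem 9.21). So for fixed $v$ and uniform $u$, Markov's inequality gives

$$\Pr\big(|\langle v,\phi(u)\rangle|>\kappa\|v\|\big)\le e^{-p}.\tag{6}$$

**States and Wealth** The first state is a uniform label in $\{1,\dots,D\}$. After action $a_h$, for $h\le J$, the next state is an independent uniform $u_h\in\{\pm1\}^r$. The state may also record the earlier states, which makes the policies below Markov.

For $\theta\in\{\pm1\}^r$, define a fee and a final wealth by

$$F_\theta(z)=\max\Big\{\langle v,z\rangle-\tfrac q2\|v\|^2:\ \|v\|\le1,\ |\langle v,\phi(\theta)\rangle|\le\kappa\Big\},$$

$$W_\theta(u,a)=q+\sum_{h\le J}\big(\langle\phi(u_h),a_h\rangle-\kappa F_\theta(a_h)\big).$$

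Define $F_0$ and $W_0$ in the same way, without the constraint involving $\theta$. Each fee is convex, 1-Lipschitz and zero at the origin, and has a $1/q$-Lipschitz gradient. Also $F_0(z)\ge\|z\|-q/2$.

**The Gambler** Let $\chi_h=\langle u_h,\theta\rangle^2/r$ and $M_1=q$. The strategy $\sigma_\theta$ acts as follows.

- If $M_h<1$, it plays $(1-\zeta)(r-1)M_h\phi(\theta)$ and sets $M_{h+1}=(1-\zeta)\chi_hM_h$.
- Otherwise it plays zero and sets $M_{h+1}=M_h$.

In the first case it pays at most $\kappa^2(r-1)M_h\le\zeta M_h$ in fees. By (5), its final wealth is at least $M_{J+1}$. Its action sequence has norm at most $r\sqrt J$.

Let $B_\theta=\mathbf 1\{M_{J+1}\ge1\}$ and $\rho=\mathbb EB_\theta$, which by symmetry does not depend on $\theta$. We claim that

$$q/(4r)\le\rho\le q.\tag{7}$$

Since $\mathbb E\chi_h=1$, we have $q/2\le\mathbb EM_h\le q$ for all $h\le J+1$. This gives the upper bound. Since $r$ is even, $\mathbb E\sqrt{\chi_h}=\sqrt r\binom r{r/2}2^{-r}\le\sqrt{2/\pi}<0.8$. On $\{B_\theta=0\}$ the gambler never stops, so $M_{J+1}\le\sqrt{M_{J+1}}\le(q\prod_h\chi_h)^{1/2}$. This event therefore contributes at most $\sqrt q\,(0.8)^J\le q/4$ to $\mathbb EM_{J+1}$. As $M_{J+1}\le r$ always, (7) follows.

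**Losses and Policies** Let $\psi(x)=\max_{0\le v\le1}(vx-qv^2/2)$. This function is convex and nondecreasing. It vanishes for $x\le0$, equals $x-q/2$ for $x\ge q$, and lies between $x_+-q/2$ and $x_+$. Put

$$f_\theta=-B_\theta+\psi(B_\theta-W_\theta),\qquad f_0=\psi(-W_0).$$

As a function of $a$, $f_\theta$ is convex and $2\sqrt J$-Lipschitz, and its gradient is $(5J/q)$-Lipschitz. Its minimum is $-B_\theta$, which $\sigma_\theta$ attains for every $u$.

Let $\Lambda=1/(2\sqrt J\Delta)$ for $\nu=1/3$, and $\Lambda=r\sqrt J$ for $\nu=2/5$. MDPs and policies are both indexed by $(\theta_1,\dots,\theta_D)$. Under label $j$, the loss is $\Delta f_{\theta_j}(u,\Lambda a)$ and the policy is $\sigma_{\theta_j}/\Lambda$.

There are $2^{rD}\le N$ policies, each of norm at most one. The losses are 1-Lipschitz and have absolute value at most one at zero. For $\nu=2/5$, their gradients have Lipschitz constant at most $5\Delta r^2J^2/q\le1$.

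**Typical Episodes** Fix a label $j$ and write $\theta=\theta_j$. Call an episode *typical* if, for all $h\le J$,

$$|\langle a_h,\phi(\theta)\rangle|\le\kappa\|a_h\|\quad\text{and}\quad|\langle a_h,\phi(u_h)\rangle|\le\kappa\|a_h\|.$$

These conditions are unchanged by scaling $a$. The maximizer in $F_0(z)$ is parallel to $z$, so the first condition gives $W_\theta=W_0$. The second gives $W_0\le q+J\kappa q/2\le2q$.

In a typical episode, then, $f_\theta=f_0$ if $B_\theta=0$, and $f_\theta=-W_0-q/2$ if $B_\theta=1$. It follows that

$$|f_\theta-f_0|\le3qB_\theta,\qquad f_\theta-\min_af_\theta\ge B_\theta/2.\tag{8}$$

**Information** We compare the true experiment with two others. Both change only the feedback under label $j$.

- The *null* experiment always uses $f_0$.
- The *hybrid* experiment uses $f_\theta$ in typical episodes and $f_0$ otherwise.

In the null experiment, $a_h$ is independent of $\theta$. It is also independent of $u_h$, which has not yet been revealed. By (6), all episodes are typical except with probability $2TJe^{-p}$.

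Consider the joint law of the parameters, the agent's random seed and the history. By (7), (8) and the chain rule, the KL divergence between the null and hybrid laws is at most

$$\frac T2(3q\Delta)^2\frac\rho D\le\frac92T'q^3\Delta^2\le\frac1{800}.$$

By Pinsker's inequality, their total variation distance is at most $1/40$.

Let $E$ be the event that episodes $1,\dots,t$ are typical and that episode $t$ has label $j$ and $B_\theta=1$. The true and hybrid experiments agree until the first atypical episode, so they give $E$ the same probability.

Condition on the parameters, the seed and the first $t-1$ episodes. The conditional probability of $E$ is the same function in all three experiments, and it lies in $[0,\rho/D]$. Therefore

$$\Pr_{\rm true}(E)\ge\Pr_{\rm null}(E)-\frac\rho{40D}\ge\frac{39\rho}{40D}-2TJe^{-p}\ge\frac\rho{2D}.$$

The last step holds for large $T$, because $\rho/D\ge1/(20rT)$ and $e^{-p}\le T^{-3}$.

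Excess loss is never negative, and by (8) it is at least $\Delta/2$ on $E$. Summing over labels, its expectation in episode $t$ is at least $\Delta\rho/4\ge\Delta q/(16r)$.

**Strong Convexity** For $\nu=1/3$, add $\|a\|^2/2$ to every loss. This known term gives the agent no information and cannot lower its loss. The expected squared norm of $\sigma_\theta$ is at most $r^2\sum_{h\le J}\mathbb EM_h\le r^2Jq$. So the comparator's expected loss rises by at most

$$\frac{r^2Jq}{2\Lambda^2}=2r^2J^2q\Delta^2\le\frac{\Delta q}{32r}.$$

**The Final Bound** In every case the expected excess loss is at least

$$\frac{\Delta q}{32r}=\frac{(T'q)^{-1/2}}{1920\,rK}\ge\frac1{1920\,rK}\min\Big\{(T')^{-\nu},\ \frac{(5/4)^J}{4\sqrt{T'}}\Big\}.$$

If $J=p$, the second term of the minimum exceeds one for large $T$. Otherwise $J=H-1$. The theorem now follows from $1/T'\ge\log N/(2rT)$ and $r^{3/2}K\le c\log^{16}T$. □

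## C Proof of Theorem 4

Both parts use exponential weights, $p_{t+1}\propto p_te^{-\eta\hat q_t}$. If $\hat q_t\ge-1/\eta$, the standard bound is

$$\sum_t\big(\langle p_t,\hat q_t\rangle-\hat q_t(\pi)\big)\le\frac{\log N}\eta+\eta\sum_t\langle p_t,\hat q_t^2\rangle.\tag{9}$$

Fix an episode, and condition on the past and on its state sequence $s$. Write $p=p_t$, $f=\ell_t(s,\cdot)$ and $x_\pi=\pi(s)$.

Suppose $a\sim\mathcal N(\mu,C)$, and let $F(z)=\mathbb Ef(z+C^{1/2}G)$. Put

$$v_\pi=x_\pi-\mu,\qquad\omega_\pi=\|v_\pi\|^2_{C^{-1}},\qquad z_\pi=v_\pi^\top C^{-1}(a-\mu)\sim\mathcal N(0,\omega_\pi).$$

Differentiating the Gaussian density gives

$$\mathbb E[yz_\pi]=\langle\nabla F(\mu),v_\pi\rangle,\qquad\mathbb E[y(z_\pi^2-\omega_\pi)]=v_\pi^\top\nabla^2F(\mu)v_\pi.\tag{10}$$

Below we always have $\|\mu\|\le2$ and $\operatorname{tr}C\le2$, so $\|y\|_j\le cj$ and $\|\nabla F(\mu)\|\le c$.

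### C.1 Part (a)

Set $\delta=1/(nT)$. At each step we split the current distribution over policies into pieces without outliers, while almost preserving the means of the actions already taken. We then explore with a Gaussian fitted to the chosen piece.

We begin with a quadratic lower bound on $f$. It is a variant of those in Lattimore and György (2023) and Bakhtiari et al. (2026).

**Lemma 2.** *Let $C=S+\delta^2I$, where $S\succeq0$ and $\operatorname{tr}S\le1$. Let $\|\mu\|\le2$, $\|x\|\le1$, $v=x-\mu$ and $M=\nabla^2F(\mu)$. Then $0\preceq M\preceq(c/\delta)I$. If $0<\gamma\le1/16$ and $\gamma\|v\|_{C^{-1}}\le1/(25L)$, then*

$$f(x)\ge F(\mu)+\langle\nabla F(\mu),v\rangle+2\gamma v^\top Mv-2\operatorname{tr}(SM)-c/T.$$

*Proof.* Let $\tilde F$ be $f$ smoothed with covariance $C/2$. Convexity and Gaussian integration by parts give $0\preceq\nabla^2\tilde F(z)\preceq c(1+\|z\|)I/\delta$. The Hessian $\nabla^2F(z)$ is the mean of $\nabla^2\tilde F$ under $\mathcal N(z,C/2)$, which proves the first claim.

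Let $\lambda=8\gamma$. Any two points $z,z'$ on the segment $[\mu,\mu+\lambda v]$ are within $1/(2L)$ in the $(C/2)^{-1}$ norm. As in Appendix A, the likelihood ratio of the two corresponding Gaussians is below 2 except with probability $e^{-L^2/2}$. By Cauchy–Schwarz,

$$\nabla^2F(z')\preceq2\nabla^2F(z)+(c/T)I.\tag{11}$$

Let $f_\delta(x)=\mathbb Ef(x+\delta G)$, which is at most $f(x)+3/T$. Let $z=\mu+\lambda v$ and $W\sim\mathcal N(0,S)$. Average the tangent inequality for $f_\delta$ at $z+W$ and integrate by parts:

$$f_\delta(x)\ge F(z)+(1-\lambda)\langle\nabla F(z),v\rangle-\operatorname{tr}(S\nabla^2F(z)).$$

Convexity gives $F(z)\ge F(\mu)+\lambda\langle\nabla F(\mu),v\rangle$. By (11), the trace is at most $2\operatorname{tr}(SM)+c/T$, and

$$\langle\nabla F(z),v\rangle\ge\langle\nabla F(\mu),v\rangle+\tfrac\lambda2v^\top Mv-c/T.$$

The result follows because $\lambda(1-\lambda)/2\ge2\gamma$. □

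For a distribution $Q$ on $\Pi$, let $\mu_h(Q)$ be the mean of the first $h$ blocks of $x_\pi$. Let $\Sigma_h(Q)$ be their covariance plus $\delta^2I$. Both are known at step $h$. Call $Q$ *$(h,R)$-round* if these truncated vectors, over the support of $Q$, have squared diameter at most $R$ in the $\Sigma_h(Q)^{-1}$ norm. Note that $Q\ge\lambda Q'$ implies $\Sigma_h(Q)\succeq\lambda\Sigma_h(Q')$.

Let $j_0=\lceil n\log_2(2/\delta^2)\rceil$, $b=8nj_0$ and $i_0=\lceil\log_2T\rceil$.

**Lemma 3.** *Let $Q$ be $(h-1,R)$-round, with $R\ge1$. At step $h$ one can write $Q=\sum_{i=0}^{i_0}\rho_iQ_i$ as a mixture with $\rho_0\le1/T$, such that for every $i\ge1$ the distribution $Q_i$ is $(h,200bR)$-round and*

$$\|\mu_{h-1}(Q_i)-\mu_{h-1}(Q)\|\le\delta,\qquad\Sigma_{h-1}(Q_i)\succeq\tfrac18\Sigma_{h-1}(Q).$$

*Proof.* We first show that for any distribution $U$ and any $\epsilon\in(0,1/2]$, there is an $(h,b/\epsilon)$-round distribution $U'$ with $U\ge(1-\epsilon)U'$. This is outlier removal in the manner of Dunagan and Vempala (2004).

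Start with $E_0=\operatorname{supp}U$. Let $A_j$ be $\delta^2I$ plus the $U$-weighted scatter matrix of $E_j$ about its mean. Obtain $E_{j+1}$ by deleting the points whose squared $A_j^{-1}$ distance from that mean exceeds $nj_0/\epsilon$. By Markov's inequality, each deletion removes mass at most $\epsilon/j_0$.

The matrices $A_j$ decrease and lie between $\delta^2I$ and $2I$. So some $j<j_0$ has $\det A_{j+1}\ge\frac12\det A_j$, and hence $A_{j+1}\succeq A_j/2$. The distribution $U'=U(\cdot\mid E_{j+1})$ is then as claimed.

Now put $\epsilon=1/(8R)$ and write $Q=(1-\epsilon)V+\epsilon U$, where $V$ is $(h,b/\epsilon)$-round. Apply the claim repeatedly with parameter $1/2$ to write $U=\sum_{i=0}^{i_0}\rho_iU_i$. Here $\rho_0=2^{-i_0}$, and $U_i$ is $(h,2b)$-round for $i\ge1$.

A covariance is half the second moment of the difference of two independent draws. Therefore $\Sigma_{h-1}(Q)\preceq\Sigma_{h-1}(V)+\epsilon R\,\Sigma_{h-1}(Q)$, and so $A:=\Sigma_{h-1}(V)\succeq\frac12\Sigma_{h-1}(Q)$. Let $d_i=\mu_{h-1}(U)-\mu_{h-1}(U_i)$, and define

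$$w_i(\pi)=\frac\epsilon{1-\epsilon}\big\langle x_{\pi,<h}-\mu_{h-1}(V),\,A^{-1}d_i\big\rangle,\qquad Q_i=\epsilon U_i+(1-\epsilon)(1+w_i)V.$$

For $h=1$, take $w_i=0$. Roundness of $Q$ gives $|w_i|\le4\epsilon R=1/2$ on the support of $V$. Also $w_i$ has mean zero under $V$, and $\sum_i\rho_iw_i=0$. So the $Q_i$ are distributions, and they average to $Q$.

Direct calculation gives $\mu_{h-1}(Q_i)-\mu_{h-1}(Q)=-\epsilon\delta^2A^{-1}d_i$, which has norm at most $\epsilon\delta\sqrt{2R}\le\delta$. The covariance bound follows from $Q_i\ge V/4$.

Finally, work in the $\Sigma_h(Q_i)^{-1}$ norm. The two components of $Q_i$ have squared diameters at most $2b/\epsilon$ and $4b/\epsilon$. Their means are at squared distance at most $1/(\epsilon(1-\epsilon))\le2/\epsilon$. By the triangle inequality, the total squared diameter is at most $25b/\epsilon=200bR$. □

**Exploration** Let $R=(200b)^H$, $\Omega=4H8^HR$ and $\gamma=1/(625L^2\Omega)$. Start from $Q^0=p$, which is trivially $(0,1)$-round.

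At step $h$, split $Q^{h-1}$ by Lemma 3 and draw $i$ with probability $\rho_i$. If $i=0$, *abort* and play zero for the rest of the episode. Otherwise set $Q^h=Q_i$, and let $\mu^{(h)}$ be block $h$ of $\mu_h(Q^h)$. Draw $Z_h$ from the conditional law of block $h$ under $\mathcal N(0,\Sigma_h(Q^h))$, given that the earlier blocks equal $Z_{<h}$. Play

$$a_h=\mu^{(h)}+\sqrt{\gamma8^{-H}}\,Z_h+\delta G_h.$$

This uses only the states seen so far. The probability of aborting is at most $H/T$.

Condition on a sequence of indices with no abort. Write $Q=Q^H$ and $\mu=(\mu^{(h)})_h$. Then $Z_{\le h}$ is a centered Gaussian, with covariance $\Gamma_h$, say. Induction with Lemma 3 and the block Cholesky factorization gives

$$\|\mu_{\le h}-\mu_h(Q^h)\|\le h\delta,\qquad\Gamma_h\preceq8^h\Sigma_h(Q^h),\qquad\|v\|^2_{\Gamma_H^{-1}}\le\sum_h\|v_{\le h}\|^2_{\Sigma_h(Q^h)^{-1}}.$$

Thus $a\sim\mathcal N(\mu,S+\delta^2I)$, where $S=\gamma8^{-H}\Gamma_H\preceq\gamma\Sigma_H(Q)$.

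The supports of the $Q^h$ are nested. So for $\pi\in\operatorname{supp}Q$ we have $\|v_\pi\|^2_{\Gamma_H^{-1}}\le H(\sqrt R+H)^2\le4HR$, and hence $\omega_\pi\le\Omega/\gamma$. Lemma 2 therefore applies to every such $\pi$.

**Estimation** For $\pi\in\operatorname{supp}Q$, define

$$\hat s(\pi)=y\Big[1+z_\pi+2\gamma(z_\pi^2-\omega_\pi)-2\gamma\sum_{\pi'}Q(\pi')(z_{\pi'}^2-\omega_{\pi'})\Big].$$

We have $\operatorname{tr}(SM)\le\gamma\sum_\pi Q(\pi)v_\pi^\top Mv_\pi+c/T$. By (10) and Lemma 2, conditionally on the indices,

$$\mathbb E\hat s(\pi)\le f(x_\pi)+c/T,\qquad\mathbb E\langle Q,\hat s\rangle\ge\mathbb Ef(a)-c/T.$$

Gaussian moment bounds give $\|\hat s(\pi)\|_j\le cj^2L\Omega$. Choose $B=cL^3\Omega\ge\max\{3,e\|\hat s(\pi)\|_L\}$. The negative part of $\hat s(\pi)+B$ then has mean at most $B/T$. Set

$$\hat q(\pi)=\frac{Q(\pi)}{p(\pi)}\big(\hat s(\pi)+B\big)_+,$$

with $\hat q=0$ outside the support of $Q$ and after an abort.

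Now average over the indices. Each split preserves the mixture, so $\mathbb E[Q(\pi)\mathbf 1\{\text{no abort}\}]\le p(\pi)$. The conditional mean of $|f(a)|$ after an abort is at most $c$. Hence

$$\mathbb E\hat q(\pi)\le f(x_\pi)+B+cB/T,\qquad\mathbb E\langle p,\hat q\rangle\ge\mathbb Ef(a)+B-cHB/T.$$

An index sequence of probability $\varrho$ satisfies $\varrho Q\le p$. It therefore contributes at most $cB^2\varrho\sum_\pi Q(\pi)^2/p(\pi)\le cB^2$ to $\mathbb E\langle p,\hat q^2\rangle$. There are at most $i_0^H$ such sequences. Since $\hat q\ge0$, we may optimize $\eta$ in (9), which gives

$$R(T)\le cB\Big(i_0^{H/2}\sqrt{\log N/T}+H/T\Big).$$

Part (a) follows from $b\le cn^2L$ and $i_0\le L$. □

### C.2 Part (b)

Note that $m\le1$. Let $\epsilon=\sqrt{n\log N/(mT)}$, which we may assume is at most one. Set $\delta^2=\epsilon/n$ and $\eta=\epsilon m/n$. Draw independent standard normal variables $g_\pi$ and run the policy

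$$\pi_p+\sum_\pi\sqrt{mp(\pi)}\,g_\pi(\pi-\pi_p)+\delta G.$$

Then $a\sim\mathcal N(\mu,C)$, with $\mu=\sum_\pi p(\pi)x_\pi$ and $C=m\sum_\pi p(\pi)v_\pi v_\pi^\top+\delta^2I$. In particular $\langle p,\omega\rangle\le n/m$ and $\omega_\pi\le4/\delta^2$.

Let $q^\circ(\pi)=yz_\pi+\frac m2\|v_\pi\|^2$. Strong convexity, smoothness and (10) give

$$F(\mu)+\mathbb Eq^\circ(\pi)\le F(x_\pi)\le f(x_\pi)+\tfrac12\operatorname{tr}C=f(x_\pi)+\mathbb E\langle p,q^\circ\rangle+\epsilon/2.$$

Use the estimator $\hat q=\max\{q^\circ,-1/\eta\}$. Since $\|q^\circ(\pi)\|_4\le c(1+\sqrt{\omega_\pi})$,

$$0\le\mathbb E[\hat q(\pi)-q^\circ(\pi)]\le c\eta^3/\delta^4\le c\epsilon,\qquad\mathbb E\langle p,\hat q^2\rangle\le cn/m.$$

The agent's expected loss is $F(\mu)$, so (9) gives $R(T)\le\log N/(\eta T)+c\eta n/m+c\epsilon\le c\epsilon$. □
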